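# One Expansion Suffices: A Short Convergence Proof for Bi-level Adaptive Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level data selection chooses training tokens so that the resulting model has a small validation loss. BLADE (Wang et al., 2026) does this without Hessians, by ranking tokens according to the loss gap between a proxy model and a reference model. Its main theorem bounds the average Frank–Wolfe gap by $O(T^{-1/4})$. The original proof uses a penalized value function, three imported lemmas, the envelope theorem and a Lyapunov function. We give a short, self-contained proof that uses none of them. A selection step and the validation penalty are both small perturbations of the current training loss. One Taylor expansion describes both, and the symmetry of the Hessian identifies their first-order effects. The same argument gives constants that do not involve the number of tokens, and the rate $O(T^{-1/3})$ after retuning two parameters.

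## 1 Introduction

Model-aware data selection asks which training tokens will help on a target task. Influence scores answer this question with an inverse Hessian [2], and excess-loss scores answer it by comparing two models [3, 4]. BLADE, proposed by Wang et al. [1], obtains an excess-loss rule from a penalized bi-level problem. Their Theorem 1 states that the rule approaches stationarity for the original bi-level problem at the rate $O(T^{-1/4})$, although neither model is trained to optimality.

The only earlier proof of this theorem that we know is the original one. It treats the algorithm as an inexact Frank–Wolfe method for the penalized value function. That function must then be differentiated, shown to be smooth, and compared with the true objective, and two moving minimizers must be tracked. Three of the required lemmas are quoted from [5].

We avoid the penalized value function altogether. Since the training loss is linear in the selection weights, a Frank–Wolfe step perturbs it toward the loss of the selected tokens. The reference model is trained on a perturbation of the same loss toward the validation loss. To first order, the effect of the selected tokens on the validation loss equals the effect of the validation data on the selected tokens. The former is what the algorithm needs to know, and the latter is what it measures.

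This paper makes three contributions.

- We prove Theorem 1 of [1], with its parameter choices, from two elementary lemmas. Both are proved in full.
- We bound the gap for general parameters, with constants that do not involve the number of tokens and with no assumption on mixed second derivatives. Retuning gives $O(T^{-1/3})$.
- We clarify the hypotheses. They force the lower-level minimizer to be unique, and their Lipschitz bound on the losses can only hold locally. Our proof needs that bound only near the iterates and the minimizers.

## 2 Methodology

This section recalls the problem and the algorithm, and explains the idea of the proof. The formal statement and the complete argument are in Appendix A.

### 2.1 Problem Formulation

There are $N$ tokens, of which a fraction $\gamma$ is kept. The selection weights range over $\mathcal A=\{\alpha\in[0,1]^N:\langle\alpha,\mathbf 1\rangle=\gamma N\}$. For model parameters $w\in\mathbb R^d$, let $\mathcal L^{1:N}_{\rm train}(w)$ be the vector of token losses, and abbreviate

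$$
g_\alpha(w)=\frac1{\gamma N}\big\langle\alpha,\mathcal L^{1:N}_{\rm train}(w)\big\rangle,\qquad f(w)=\mathcal L_{\rm val}(w).
$$

The bi-level problem is

$$
\min_{\alpha\in\mathcal A}\mathcal H(\alpha),\qquad \mathcal H(\alpha)=\inf\{f(w): w\in\arg\min g_\alpha\}. \tag{1}
$$

### 2.2 BLADE and Its Convergence

**Algorithm Procedure.** Fix a penalty $\lambda$, an episode length $\tau\ge1$, an inner step count $K$, and step sizes $\eta_u$, $\eta_w$, $\eta$ (the last is $\eta_\alpha$ in [1]). Start from $\alpha_0\in\mathcal A$ and $u_0\in\mathbb R^d$. At step $t=0,\dots,T-1$, write $e=\lfloor t/\tau\rfloor$.

*Proxy model.* Take one gradient step:

$$
u_{t+1}=u_t-\eta_u\nabla g_{\alpha_t}(u_t). \tag{2}
$$

*Reference model.* Once per episode, start from $u_{e\tau}$ and take $K$ gradient steps of size $\eta_w$ on $f+\lambda g_{\alpha_{e\tau}}$. Call the result $\tilde w_e$.

*Data weights.* Move toward the tokens of largest excess loss, breaking ties arbitrarily:

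$$
s_t\in\arg\max_{s\in\mathcal A}\big[g_s(u_t)-g_s(\tilde w_e)\big],\qquad \alpha_{t+1}=\alpha_t+\eta(s_t-\alpha_t). \tag{3}
$$

These are the full-coordinate updates to which the theorem of [1] refers.

**Convergence Analysis.** Stationarity is measured by the Frank–Wolfe gap of $\mathcal H$ over $\mathcal A$.

**Theorem 1 (Informal).** *With the assumptions and parameters of [1], the average Frank–Wolfe gap of $\alpha_1,\dots,\alpha_T$ is $O(T^{-1/4})$. With $\lambda$ and $\eta$ retuned, it is $O((\tau/T)^{1/3})$.*

### 2.3 One Expansion Covers Descent and Selection

Let $x_\alpha$ be the minimizer of $g_\alpha$. For two losses $p$ and $h$, define the influence form

$$
I_\alpha(p,h)=\nabla p(x_\alpha)^\top\big[\nabla^2g_\alpha(x_\alpha)\big]^{-1}\nabla h(x_\alpha)=I_\alpha(h,p). \tag{4}
$$

Lemma 2 says that if $w$ is nearly stationary for $g_\alpha+\varepsilon p$, then $h(w)\approx h(x_\alpha)-\varepsilon I_\alpha(p,h)$. Table 1 lists its three uses.

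*Table 1: The three applications of Lemma 2.*

| Point $w$ | $\varepsilon p$ | $h$ | First-order value of $h(w)$ |
|---|---|---|---|
| Next minimizer $x_{\alpha+\eta(s-\alpha)}$ | $\eta(g_s-g_\alpha)$ | $f$ | $\mathcal H(\alpha)-\eta I_\alpha(g_s,f)$ |
| Reference model | $f/\lambda$ | $g_s$ | $g_s(x_\alpha)-I_\alpha(f,g_s)/\lambda$ |
| Proxy model | $0$ | $g_s$ | $g_s(x_\alpha)$ |

The first row supplies both the derivative of $\mathcal H$ and its descent inequality. By the other two rows and the symmetry (4), rule (3) picks a nearly steepest direction. The lemma asks only for a small gradient at $w$, so the minimizer of the penalized problem never enters the proof.

## 3 Related Work

The ingredients of the proof come from three areas.

**Data Selection.** Lemma 2 is the classical influence-function expansion [2], with a remainder that allows for inexact training. Finite-sample remainder bounds appear in [6]. Exchanging the roles of training and validation data is the basis of the mirrored influence hypothesis of Ko et al. [7] and of the selection rule of Jain et al. [8]. The algorithm and the $O(T^{-1/4})$ theorem are due to [1], which builds on [5].

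**Bi-level Optimization.** Estimating a hyper-gradient by contrasting a free solution with a perturbed one goes back at least to equilibrium propagation [9]. Zucchet et al. [10, Theorem 1] bound the error of this estimate for inexact solutions, and Kwon et al. [11, Lemma 3.1] bound the penalty bias by $O(1/\lambda)$. These results, both under convexity assumptions, are the closest precedents for our estimate (9).

Kwon et al. also measure progress on the true objective, inside a potential function. They obtain the exponent $1/3$, up to a logarithm, for unconstrained problems with a strongly convex lower level. Chen et al. [12] reach the exponent $1/2$ by running inner loops for both models at every step. Unrolling a tracking recursion is a standard device [13]. So is our final telescoping sum; see [14] for exact Frank–Wolfe steps and [15] for inexact hyper-gradients. What we add is the observation that, for a loss linear in the weights, a single expansion replaces the separate results on differentiability, smoothness and penalty bias.

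**The PL Condition.** Lemma 1(i) is Polyak's classical estimate [16, 17]. Lemma 1(ii) is a discrete version of Łojasiewicz's gradient-flow retraction onto the set of minimizers; see [18, Lemma 2.1 and Proposition 4.2]. Masiha et al. [19] point out that global PL assumptions in bi-level optimization often force a unique lower-level minimizer.

## 4 Conclusion

The convergence of BLADE follows from the linear convergence of gradient descent and one influence expansion, read in two directions. Besides shortening the proof, this view removes the diameter of the selection polytope from the constants. It also replaces the term $\lambda^2\eta$ in the bound of [1] by $\lambda\tau\eta$, which is why a faster rate becomes available.

## Appendix A: Convergence of the Selection Rule

### A.1 Assumptions

Call a function $\varphi$ *$m$-PL* if $\|\nabla\varphi\|^2\ge2m(\varphi-\inf\varphi)$ on $\mathbb R^d$. The following hold for every $\alpha\in\mathcal A$, with positive constants.

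**Assumption 1 (PL condition).** $g_\alpha$ is $\mu$-PL and $f+\lambda g_\alpha$ is $\mu_\lambda$-PL, where $\mu_\lambda/\lambda\to1$ as $\lambda\to\infty$.

**Assumption 2 (Smoothness).** $\nabla f$ and $\nabla g_\alpha$ are $L$-Lipschitz. The losses $f$ and $g_\alpha$ are $B$-Lipschitz on an open set $\mathcal U\subseteq\mathbb R^d$.

**Assumption 3 (Nondegenerate Hessian).** $\nabla^2g_\alpha\succeq\kappa\,\mathrm{Id}$ at each minimizer of $g_\alpha$.

**Assumption 4 (Lipschitz Hessian).** $\nabla^2g_\alpha$ exists and is $H$-Lipschitz.

**Assumption 5 (Bounded losses).** The losses $f$ and $g_\alpha$ are nonnegative. They are at most $D$ on a set $\mathcal W\subseteq\mathcal U$ that contains the model iterates and all lower-level minimizers.

Assumptions 1–5 of [1] imply these, with $\mathcal U=\mathbb R^d$. Appendix B explains why we also allow a smaller $\mathcal U$. From now on, the constants in $O(\cdot)$ depend only on $L,B,H,D,\mu,\kappa$.

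### A.2 Convergence Rate

Put $R_\alpha=g_\alpha-\inf g_\alpha$, $\;q=\exp(-\mu/(2L))<1$, and $c=\sqrt{2/L}\,/(1-q)$.

**Lemma 1 (Gradient descent).**

*(i) Let $\varphi\ge0$ be $m$-PL with an $\ell$-Lipschitz gradient, and let $R=\varphi-\inf\varphi$. For $0<\theta\le1/\ell$,*

$$
\|\nabla\varphi(w)\|^2\le2\ell R(w),\qquad R\big(w-\theta\nabla\varphi(w)\big)\le\exp(-\theta m)\,R(w).
$$

*(ii) Each $g_\alpha$ has exactly one minimizer $x_\alpha$, and $\|w-x_\alpha\|\le c\sqrt{R_\alpha(w)}\le c\,\|\nabla g_\alpha(w)\|/\sqrt{2\mu}$ for all $w$.*

*Proof.* (i) Smoothness gives $0\le R(w-\theta\nabla\varphi(w))\le R(w)-\frac\theta2\|\nabla\varphi(w)\|^2$. Take $\theta=1/\ell$ for the first claim, and use the PL inequality for the second.

(ii) Let $M(w)=w-\nabla g_\alpha(w)/L$. By (i),

$$
\|M^{k+1}(w)-M^k(w)\|\le\sqrt{2/L}\;q^k\sqrt{R_\alpha(w)}.
$$

So $M^k$ converges locally uniformly to a continuous map $\pi$, with $\|w-\pi(w)\|\le c\sqrt{R_\alpha(w)}$. Each $\pi(w)$ is a minimizer by (i), and $\pi$ fixes every minimizer. The set of minimizers is therefore $\pi(\mathbb R^d)$, which is connected. Its points are isolated by Assumption 3, so it is a single point. The last inequality is the PL condition. $\square$

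In particular, $\mathcal H(\alpha)=f(x_\alpha)\in[0,D]$, and the form $I_\alpha$ in (4) is well defined.

**Lemma 2 (Influence expansion).** *Let $\alpha,s\in\mathcal A$ and $p,h\in\{f,\ g_s,\ g_s-g_\alpha\}$. For $w\in\mathcal W$ and $0\le\varepsilon\le1$, put $r=\|\nabla g_\alpha(w)+\varepsilon\nabla p(w)\|$. Then*

$$
h(w)=h(x_\alpha)-\varepsilon I_\alpha(p,h)+O(\varepsilon^2+r).
$$

*Proof.* Write $x=x_\alpha$, $v=w-x$ and $Q=\nabla^2g_\alpha(x)$. Since $\|\nabla g_\alpha(w)\|\le r+2B\varepsilon$, Lemma 1(ii) gives $\|v\|=O(\varepsilon+r)$. Since $r\le3B$, it follows that $\|v\|^2+\varepsilon\|v\|=O(\varepsilon^2+r)$. By Taylor's formula and $\nabla g_\alpha(x)=0$,

$$
\nabla g_\alpha(w)+\varepsilon\nabla p(w)=Qv+\varepsilon\nabla p(x)+O(\|v\|^2+\varepsilon\|v\|).
$$

The left side has norm $r$, and $\|Q^{-1}\|\le1/\kappa$. Hence $v=-\varepsilon Q^{-1}\nabla p(x)+O(\varepsilon^2+r)$. Substitute this into $h(w)=h(x)+\langle\nabla h(x),v\rangle+O(\|v\|^2)$. $\square$

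**Definition 1 (Frank–Wolfe gap).** Let $G(\alpha)=\max_{s\in\mathcal A}\langle\nabla\mathcal H(\alpha),\alpha-s\rangle$. Here $\langle\nabla\mathcal H(\alpha),s-\alpha\rangle$ is the derivative of $\mathcal H$ in the feasible direction $s-\alpha$, whose existence is shown below.

**Theorem 1.** *Suppose that Assumptions 1–5 hold. Let $T\ge2$, $\lambda\ge1$, $0<\eta\le1$, and*

$$
\eta_u=\frac1L,\qquad 0<\eta_w\le\frac1{(1+\lambda)L},\qquad K\ge\frac{3\log T}{2\eta_w\mu_\lambda}.
$$

*Then*

$$
\min_{1\le t\le T}G(\alpha_t)\le\frac1T\sum_{t=1}^TG(\alpha_t)=O\Big(\frac1{T\eta}+\frac1\lambda+\lambda\tau\eta+\lambda T^{-3/4}\Big). \tag{5}
$$

*(a) (Theorem 1 of [1].) Let $\mathcal U=\mathbb R^d$ as in [1], or more generally let $B\ge1$. Put $L_\lambda=\lambda BL(\lambda/\mu_\lambda+1/\mu)$. For fixed $\tau$ and sufficiently large $T$, the average gap is $O(T^{-1/4})$ when*

$$
\lambda=T^{1/4},\quad\eta=T^{-3/4},\quad\eta_u=\frac1L,\quad\eta_w=\frac1{L_\lambda},\quad K\ge\frac{3L_\lambda}{2\mu_\lambda}\log T.
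$$

*(b) For $\tau\le T$, the choice $\lambda=(T/\tau)^{1/3}$, $\eta=\lambda/T$ in (5) gives $O((\tau/T)^{1/3})$.*

*Proof.*

**Descent.** Let $\alpha,s\in\mathcal A$, $0\le\varepsilon\le1$ and $\beta=\alpha+\varepsilon(s-\alpha)$. By linearity, $x_\beta$ is stationary for $g_\alpha+\varepsilon(g_s-g_\alpha)$. Apply Lemma 2 with $w=x_\beta$, $p=g_s-g_\alpha$, $h=f$ and $r=0$. Since $\nabla g_\alpha(x_\alpha)=0$, we get

$$
\mathcal H\big(\alpha+\varepsilon(s-\alpha)\big)=\mathcal H(\alpha)-\varepsilon I_\alpha(g_s,f)+O(\varepsilon^2). \tag{6}
$$

So the directional derivatives exist, and $G(\alpha)=\max_{s\in\mathcal A}I_\alpha(g_s,f)\le B^2/\kappa$.

**Reference model.** Apply Lemma 1(i) to $\varphi=f+\lambda g_{\alpha_{e\tau}}$ with $\ell=(1+\lambda)L$. The initial suboptimality is at most $(1+\lambda)D$, and $\exp(-K\eta_w\mu_\lambda)\le T^{-3/2}$. Hence

$$
\|\nabla\varphi(\tilde w_e)\|^2\le2(1+\lambda)^2LD\,T^{-3/2}.
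$$

Each update of $\alpha$ changes $\nabla g_\alpha(\tilde w_e)$ by at most $2B\eta$ in norm, and $t-e\tau<\tau$. Therefore

$$
\|\nabla g_{\alpha_t}(\tilde w_e)+\lambda^{-1}\nabla f(\tilde w_e)\|=O(T^{-3/4}+\tau\eta). \tag{7}
$$

**Proxy model.** Let $a_t=\sqrt{R_{\alpha_t}(u_t)}$ and $y=x_{\alpha_{t+1}}$. By linearity and both parts of Lemma 1,

$$
\begin{aligned}
a_{t+1}^2&=(1-\eta)\big[g_{\alpha_t}(u_{t+1})-g_{\alpha_t}(y)\big]+\eta\big[g_{s_t}(u_{t+1})-g_{s_t}(y)\big]\\
&\le R_{\alpha_t}(u_{t+1})+\eta B\|u_{t+1}-y\|\\
&\le q^2a_t^2+cB\eta\,a_{t+1}.
\end{aligned}
$$

Thus $a_{t+1}\le qa_t+cB\eta$. (This is trivial if $a_{t+1}\le qa_t$; otherwise divide by $a_{t+1}$.) Since $a_0\le\sqrt D$, we obtain

$$
\|\nabla g_{\alpha_t}(u_t)\|\le\sqrt{2L}\,a_t=O(q^t+\eta). \tag{8}
$$

**Selection.** Apply Lemma 2 at $\alpha_t$ with $p=f$ and $h=g_s$, once for $(w,\varepsilon)=(u_t,0)$ and once for $(w,\varepsilon)=(\tilde w_e,1/\lambda)$. The residuals are bounded by (8) and (7). Subtracting gives, uniformly in $s\in\mathcal A$,

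$$
\lambda\big[g_s(u_t)-g_s(\tilde w_e)\big]=I_{\alpha_t}(f,g_s)+O(\delta_t),\qquad \delta_t=\frac1\lambda+\lambda\big(\tau\eta+T^{-3/4}+q^t\big). \tag{9}
$$

The point $s_t$ maximizes the left side, and $I_{\alpha_t}$ is symmetric. So $I_{\alpha_t}(g_{s_t},f)\ge G(\alpha_t)-O(\delta_t)$. Now (6), with $s=s_t$ and $\varepsilon=\eta\le\delta_t$, yields

$$
G(\alpha_t)\le\frac{\mathcal H(\alpha_t)-\mathcal H(\alpha_{t+1})}{\eta}+O(\delta_t).
$$

Sum over $1\le t<T$, add $G(\alpha_T)\le B^2/\kappa$, and divide by $T$. Since $0\le\mathcal H\le D$ and $\sum_tq^t=O(1)$, this proves (5).

**Parameters.** For (a), Lemma 1(ii) forces $B\ge1$ as soon as $\mathcal U$ contains a point at distance $c/\sqrt{2\mu}$ from some $x_\alpha$, and in particular when $\mathcal U=\mathbb R^d$. So $L_\lambda/((1+\lambda)L)\to B(1+1/\mu)>1$, and $\eta_w=1/L_\lambda$ is admissible for large $T$. The four terms of (5) are $T^{-1/4}$, $T^{-1/4}$, $\tau T^{-1/2}$ and $T^{-1/2}$, each at most $T^{-1/4}$ once $T\ge\tau^4$.

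For (b), the first three terms equal $1/\lambda$. The fourth is at most $1/\lambda$ because $\lambda^2\le T^{2/3}$. $\square$

## Appendix B: Hypotheses and Hyper-parameters

The remarks in this appendix are not used in the proof.

**The set $\mathcal U$.** In [1] the $B$-Lipschitz bound is stated with no restriction on $w$. By Lemma 1(ii), however, $\nabla g_\alpha$ is unbounded on $\mathbb R^d$, so no problem satisfies that bound globally together with the other assumptions. Our proof does not exploit this inconsistency. It works for any open $\mathcal U\supseteq\mathcal W$, and then the assumptions can be met.

For example, take $d=1$, $N=2$, $\gamma=1/2$, $b=1/10$, and

$$
\mathcal L^1_{\rm train}(w)=f(w)=\tfrac12(w-b)^2,\qquad\mathcal L^2_{\rm train}(w)=\tfrac12(w+b)^2.
$$

Let $\mathcal W=[-b,b]$, $\mathcal U=(-0.15,0.15)$ and $u_0\in\mathcal W$. Valid constants are $L=\mu=\kappa=H=D=1$, any $B\ge1/4$, and $\mu_\lambda=\lambda^2/(\lambda+2)$. With the step sizes of Theorem 1, each model iterate lies between its predecessor and a point of $\mathcal W$. So all iterates stay in $\mathcal W$, and Assumptions 1–5 hold.

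**The step size $1/L_\lambda$.** In [1], $L_\lambda$ is defined as a smoothness constant in $\alpha$, but it also sets the step size in $w$. Taking $B\ge1$ justifies this second use. It excludes no problem instance, since a Lipschitz constant can always be increased.

For small $\mathcal U$, some such normalization is necessary. In the example, $B=1/4$ gives $1/L_\lambda=2/(1+\lambda)$, so each reference step is a reflection about the minimizer of $f+\lambda g_\alpha$. Start from $\alpha_0=(0,1)$ and $u_0=-b$, and take $K$ even. The iterates stay in $\mathcal W$, and $\tilde w_e=u_t=-b$ as long as $\alpha_t=\alpha_0$. All scores in (3) then vanish. The algorithm may therefore remain at $\alpha_0$ forever, although $G(\alpha_0)=4b^2>0$.

**Order of the updates.** The pseudocode of [1] updates the weights before the proxy, which puts $\alpha_{t+1}$ in place of $\alpha_t$ in (2). Theorem 1 holds for this order too. The proxy computation, applied to $u_t$, gives $\sqrt{R_{\alpha_{t+1}}(u_t)}\le a_t+cB\eta$. Hence $a_{t+1}\le q(a_t+cB\eta)$, and (8) follows as before.

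## Appendix C: Limitations and Future Work

Like the theorem of [1], our result concerns exact gradients, full-coordinate selection, a growing penalty and a small Frank–Wolfe step. The experiments of [1] use mini-batches with $\lambda=\eta=1$, where (5) does not imply convergence. The PL and nondegeneracy assumptions are also idealizations for language models. Lemma 2 does not depend on how $w$ was produced, so it may be a useful starting point for a stochastic analysis.
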